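# CONVERGENCE RATES OF CONVEX REGULARIZATION METHODS: SHARP LIMITS ON THE CONVERSION FROM STATISTICAL LEARNING TO ILL-POSED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guastavino and Benvenuto showed that, for linear regularization, a learning rate in the sample size $n$ at a fixed solution yields a rate in the deterministic noise level $\delta$. We determine how far this principle extends to Tikhonov regularization with a strongly convex penalty, which includes convex constraints. Let the forward operator be uniformly bounded, let its normal operator have eigenvalues of order $j^{-b}$ with $b>1$, and let the mean squared error be $O(n^{-\alpha})$ for the parameter $\lambda_n=n^{-p}$. Put $\kappa=(\alpha+b)/(1+b)$. For $0<\alpha<1$ and $0<p<\kappa$ we prove that a suitable parameter choice gives squared deterministic error $O(\delta^{2\beta})$, where $\beta=\min\{\alpha/(\alpha+p),\,1-p/\kappa\}$. Examples with the constraint $1\le f\le2$ show that this order is optimal throughout the nondegenerate range $p\ge\alpha/2$, and that no rate follows when $p\ge\kappa$. In a further example, without polynomial eigenvalue decay, nonnegative Tikhonov regularization learns at the rate $1/n$, while its worst-case deterministic convergence is as slow as prescribed for every parameter choice rule.

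**Key words.** linear ill-posed inverse problems, statistical kernel learning, constrained Tikhonov regularization, converse results, lower bounds

**AMS subject classifications.** 62G20, 65J20, 68Q32

## 1. Introduction.

The accuracy of a regularization method can be measured against the worst perturbation of norm $\delta$ [8], or on average over $n$ random point evaluations [2, 3]. Guastavino and Benvenuto [11] connected the two measures through a hybrid estimator, going back to [13], which combines the exact normal operator with sampled data. For linear methods they converted upper rates in $n$ into upper rates in $\delta$, and lower rates in the opposite direction. Their conversion concerns one solution at a time and needs no source condition. It does need linearity, since it rests on the decomposition of the mean squared error into the noise-free error and a variance.

Linearity is lost as soon as one imposes pointwise bounds on the solution [15] or adds a nonquadratic term to the penalty. For such methods, rates under random noise have been derived from smoothness assumptions [4, 5, 16] and by lifting deterministic estimates [10]. Results that start from a rate are called converse results. The closest to our question are those of Hohage and Weidling [12], which cover deterministic and white noise for linear spectral methods, and of Flemming [9], which covers convex penalties in the deterministic setting. Constrained least squares is known to behave unexpectedly under random noise [1, 7]. We are not aware, however, of a theorem that derives deterministic rates from statistical ones for general strongly convex penalties, or of an example that limits such a theorem.

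In this paper we give both. We prove a conversion theorem for every strongly convex penalty, valid for the hybrid estimator and for the usual learning estimator. Its exponent may be smaller than in the linear case, and it vanishes at an explicit threshold. Our main result is a family of box-constrained problems showing that neither the exponent nor the threshold can be improved. In these problems the constraint clips the random noise asymmetrically, and the resulting systematic force cancels the bias of the penalty. A worst-case perturbation provides no such help.

Section 2 fixes the setting and recalls the linear conversion. Section 3 states the conversion theorem and the matching examples. Section 4 contains concluding remarks, and all proofs are collected in section 5.

## 2. Preliminaries.

Let $\mathcal H_1$ be a real separable Hilbert space, $\nu$ a probability measure on $\mathcal X$, and $\mathcal H_2=L^2(\mathcal X,\nu)$. As in [11], the operator $A:\mathcal H_1\to\mathcal H_2$ is *uniformly bounded*:
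$$Af(x)=\langle f,\phi_x\rangle,\qquad \|\phi_x\|\le c_A\quad(x\in\mathcal X).$$
We put $B=A^*A$. The letters $c,C$ denote positive constants that may change from line to line. The symbols $O,\Omega,\Theta$ refer to inequalities valid for all large $n$ or all small $\delta$.

**2.1. Convex regularization.** We consider penalties
$$J(f)=\tfrac12\|f\|^2+G(f),$$
with $G:\mathcal H_1\to(-\infty,\infty]$ proper, convex and lower semicontinuous. If $G$ is the indicator function of a closed convex set $K$, we speak of *Tikhonov regularization on $K$*. Throughout, $f^\dagger$ is fixed, $J(f^\dagger)<\infty$ and $y=Af^\dagger$.

**2.2. Deterministic noise.** For $\|y^\delta-y\|\le\delta$ and $\lambda>0$ let
$$f_\delta^\lambda=\arg\min_f\ \tfrac12\|Af-y^\delta\|^2+\lambda J(f),$$
and let $f^\lambda$ be the minimizer for exact data. Our lower bounds concern
$$e(\delta)=\sup_{\|y^\delta-y\|\le\delta}\ \inf_{\lambda>0}\|f^\lambda_\delta-f^\dagger\|^2 .$$
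They therefore apply to every parameter choice rule, even one that knows $f^\dagger$.

**2.3. Stochastic noise.** Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $X\sim\nu$, $\mathbb E(Y|X)=y(X)$ and $\operatorname{Var}(Y|X)=\sigma^2>0$. We say that the noise is *Gaussian* if $Y-y(X)$ is $N(0,\sigma^2)$ and independent of $X$. Put
$$A_n^*\mathbf y=\frac1n\sum_iY_i\phi_{X_i},\qquad B_n=\frac1n\sum_i\langle\cdot,\phi_{X_i}\rangle\phi_{X_i},$$
and
$$\hat f_n^\lambda=\arg\min_f\ \tfrac12\langle\tilde Bf,f\rangle-\langle A_n^*\mathbf y,f\rangle+\lambda J(f).\tag{2.1}$$
The choice $\tilde B=B$ gives the *hybrid estimator*. The choice $\tilde B=B_n$ gives penalized least squares, which we call the *learning estimator*. For $G=0$ these are the two Tikhonov estimators of [11].

**2.4. Model conditions.** We impose no source condition. For the effective dimension $\mathcal N(t)=\operatorname{tr}B(B+t)^{-1}$ of [6] we assume
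$$\mathcal N(t)\le Ct^{-1/b}\qquad(0<t\le1)\tag{2.2}$$
with $b\in[1,\infty]$. This always holds with $b=1$, and it holds with $b=\infty$ if $A$ has finite rank. It holds with $1<b<\infty$ if the eigenvalues of $B$ satisfy
$$cj^{-b}\le\mu_j\le Cj^{-b}.\tag{2.3}$$

**2.5. The existing conversion.** For a spectral method $R_\lambda=s_\lambda(B)A^*$ and its hybrid estimator, [11, Lemma 5.1] gives
$$\mathbb E\|\hat f_n^\lambda-f^\dagger\|^2\ge\|f^\lambda-f^\dagger\|^2+\frac{\sigma^2}{n}\|R_\lambda\|_{HS}^2 .$$
Consequently $\|f_\delta^\lambda-f^\dagger\|^2\le2\,\mathbb E\|\hat f_n^\lambda-f^\dagger\|^2$ for $\delta\le\sigma/\sqrt n$. Thus, whatever the sequence $\lambda_n$, linear methods satisfy
$$\mathbb E\|\hat f_n^{\lambda_n}-f^\dagger\|^2\in O(n^{-\alpha})\quad\Longrightarrow\quad e(\delta)\in O(\delta^{2\alpha}).\tag{2.4}$$

## 3. Connection between the rates for convex penalties.

In subsections 3.1 and 3.2, $\hat f_n^\lambda$ denotes either of the two estimators.

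**3.1. A link between the statistical error and the noise-free error.** For a nonlinear method the noise-free error may exceed the statistical one. The next result limits the excess.

**Proposition 3.1.** *Let $\lambda>0$, and for the learning estimator assume $\lambda\ge9c_A^2\log(4n)/n$. If $\mathbb P(\|\hat f_n^\lambda-f^\dagger\|\le\epsilon)\ge1/2$, then for every $t>0$*
$$\|f^\lambda-f^\dagger\|^2\le\Big(2+\frac t\lambda\Big)\epsilon^2+C\,\frac{1+\mathcal N(t)}{n\lambda},\tag{3.1}$$
*where $C$ depends only on $c_A$, $\sigma$, $J$ and $f^\dagger$.*

**3.2. Conversion of convergence rates.** For $0<\alpha\le1$ and $p>0$ define
$$\kappa=\frac{\alpha+b}{1+b},\qquad\beta=\min\Big\{\frac{\alpha}{\alpha+p},\ 1-\frac p\kappa\Big\},\tag{3.2}$$
with $\kappa=1$ if $b=\infty$.

**Theorem 3.2.** *Assume (2.2). Let $0<\alpha\le1$, $0<p<\kappa$ and $\lambda_n\in\Theta(n^{-p})$, and suppose that*
$$\mathbb E\|\hat f_n^{\lambda_n}-f^\dagger\|^2\in O(n^{-\alpha}).\tag{3.3}$$
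*Then there is an a priori choice $\lambda_\delta\in\Theta(\delta^{2-2\beta})$ such that*
$$\sup_{\|y^\delta-y\|\le\delta}\|f_\delta^{\lambda_\delta}-f^\dagger\|^2\in O(\delta^{2\beta}).$$
*If moreover $p<\alpha/2$, then $f^\dagger$ is the minimizer of $J$.*

In the last case $f^\dagger$ is recovered without data, so the range of interest is $p\ge\alpha/2$. Lower rates convert in the opposite direction.

**Corollary 3.3.** *Assume (2.2) with $b<\infty$. Suppose that $e(\delta)\in\Omega(\delta^{2\beta_0})$ with $0<\beta_0<1$, and let $\lambda_n\in\Theta(n^{-p})$ with $0<p<1-\beta_0$. Then*
$$\mathbb E\|\hat f_n^{\lambda_n}-f^\dagger\|^2\in\Omega(n^{-\alpha_0}),\qquad\alpha_0=\max\Big\{\frac{p\beta_0}{1-\beta_0},\ \frac{(1+b)p}{1-\beta_0}-b\Big\}.$$

**3.3. Optimality of the conversion.** Let $\omega:(0,\infty)\to(0,\infty)$ be any function with $\omega(\delta)\to0$ as $\delta\to0$. The following theorem is our main result.

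**Theorem 3.4.** *Let $1<b<\infty$, $0<\alpha<1$, $p\ge\alpha/2$ and $\sigma>0$. There exist a countable set $\mathcal T$ with a finite measure, a probability space $(\mathcal X,\nu)$, an injective uniformly bounded operator $A$ on $\mathcal H_1=L^2(\mathcal T)$ satisfying (2.3), and an element $f^\dagger$ of*
$$K=\{f:\ 1\le f\le2\},$$
*such that Tikhonov regularization on $K$ has the following properties.*

1. *With Gaussian noise and $\lambda_n=n^{-p}$, both estimators satisfy (3.3).*
2. *If $p<\kappa$, then $e(\delta)\in\Omega(\delta^{2\beta})$.*
3. *If $p\ge\kappa$, then $e(\delta)\in\Omega(\omega(\delta))$.*

**Table 3.1.** *Best squared deterministic rate implied by (3.3) under (2.3), for $\lambda_n=n^{-p}$, $0<\alpha<1$ and $p\ge\alpha/2$.*

| Range of $p$ | Rate |
|---|---|
| $p\le\kappa-\alpha$ | $\delta^{2\alpha/(\alpha+p)}$ |
| $\kappa-\alpha<p<\kappa$ | $\delta^{2(1-p/\kappa)}$ |
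| $p\ge\kappa$ | none |

Within the range of the table, the linear conversion (2.4) therefore holds for all our penalties exactly when $p\le\kappa(1-\alpha)$. In the second row the examples satisfy $\|f^{\lambda_n}-f^\dagger\|^2\in\Omega(n^{-(\kappa-p)})$, by (5.3) below. At the same value of $\lambda$, the $n$ noisy samples then give a polynomially smaller error than the complete exact data. Letting $b\downarrow1$ shows that the exponent in Theorem 3.2 is also optimal when nothing is assumed about the eigenvalues and $\alpha<1$.

If $\lambda_n$ may decrease faster than any power, even the parametric rate does not convert, and a sign constraint suffices.

**Theorem 3.5.** *Let $\sigma>0$. There is an injective uniformly bounded operator $A$ on $\ell^2$ such that Tikhonov regularization on $K=\{f\ge0\}$, with $f^\dagger=(1,0,0,\dots)$, satisfies $e(\delta)\ge\omega(\delta)$ for all small $\delta$. Nevertheless, for Gaussian noise there are $\bar\lambda_n>0$ such that both estimators satisfy*
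$$\sup_{0<\lambda\le\bar\lambda_n}\mathbb E\|\hat f_n^\lambda-f^\dagger\|^2\in O(n^{-1}).$$

## 4. Conclusion.

The conversion of [11] extends to strongly convex penalties, still without a source condition, at a price that depends on the decay of $\lambda_n$. Table 3.1 gives this price exactly for polynomially decaying eigenvalues. Beyond the threshold $p=\kappa$, fast learning is compatible with arbitrarily slow deterministic convergence.

Like the conversion itself, these statements concern a given method at a given solution, and they are not minimax statements. The operators were built for the purpose. We do not know whether the effect occurs for classical operators such as convolutions, and we make no claim of optimality for finite rank.

## 5. Proofs.

### 5.1. Proofs of Proposition 3.1, Theorem 3.2 and Corollary 3.3.

We use the following result [17, Lemma 3.6]. If $9c_A^2\log(4n)/n\le\lambda\le\|B\|$, then $B+\lambda\preceq2(B_n+\lambda)$ with probability at least $3/4$. For $\lambda>\|B\|$ this inequality always holds.

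*Proof of Proposition 3.1.* Write $\hat f=\hat f_n^\lambda$, $h=f^\lambda-f^\dagger$ and $d=\hat f-f^\lambda$. Since $J(f^\lambda)\le J(f^\dagger)$, the norm of $h$ is bounded independently of $\lambda$. The optimality conditions are
$$-Bh\in\lambda\partial J(f^\lambda),\qquad A_n^*\mathbf y-\tilde B\hat f\in\lambda\partial J(\hat f).$$
Strong monotonicity of $\partial J$ gives
$$\langle(\tilde B+\lambda)d,d\rangle\le\langle\zeta,d\rangle,\qquad\zeta:=A_n^*\mathbf y-\tilde Bf^\lambda+Bh.$$
Here $\zeta$ is the centered average of $n$ copies of $U\phi_X$, with $U=Y$ for the hybrid estimator and $U=Y-Af^\lambda(X)$ for the learning estimator. In both cases $\mathbb E(U^2|X)\le C$. Hence $\mathbb E\langle\zeta,v\rangle^2\le C\|Av\|^2/n$ for each fixed $v$.

Let $v_0$ be the minimizer of the deterministic functional $Q(v)=\|Av\|^2+t\|v+h\|^2$. Then
$$Q(d)=Q(v_0)+\|(B+t)^{1/2}(d-v_0)\|^2\ge\|Av_0\|^2+\|(B+t)^{1/2}(d-v_0)\|^2 .$$
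Put
$$Z^2=\frac{\langle\zeta,v_0\rangle^2}{\|Av_0\|^2}+\|(B+t)^{-1/2}\zeta\|^2 .$$
If $Av_0=0$, then $\langle\zeta,v_0\rangle=0$ almost surely and we omit the first term. We have $\mathbb EZ^2\le C(1+\mathcal N(t))/n$. Splitting $d=v_0+(d-v_0)$ and using the Cauchy–Schwarz inequality, we get
$$\langle\zeta,d\rangle\le Z\,Q(d)^{1/2}\le Z^2+\tfrac14\|Ad\|^2+\tfrac t4\|\hat f-f^\dagger\|^2 .$$

The events $\|\hat f-f^\dagger\|\le\epsilon$, $B+\lambda\preceq2(\tilde B+\lambda)$ and $Z^2\le8\,\mathbb EZ^2$ fail with probabilities at most $1/2$, $1/4$ and $1/8$. Some sample therefore belongs to all three, and for this sample
$$\|Ad\|^2+2\lambda\|d\|^2\le t\epsilon^2+C\,\frac{1+\mathcal N(t)}n,\qquad\|h+d\|\le\epsilon.\tag{5.1}$$
Now (3.1) follows from $\|h\|^2\le2\epsilon^2+2\|d\|^2$. ∎

*Proof of Theorem 3.2.* For $v=f_\delta^\lambda-f^\lambda$, strong monotonicity gives $\|Av\|^2+\lambda\|v\|^2\le\delta\|Av\|$. Hence
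$$\|f_\delta^\lambda-f^\dagger\|^2\le2\|f^\lambda-f^\dagger\|^2+\frac{\delta^2}{2\lambda}.\tag{5.2}$$
Since $p<1$, Markov's inequality shows that Proposition 3.1 applies for large $n$ with $\epsilon^2=Cn^{-\alpha}$. For $t=n^{\alpha-\kappa}$, both $t\epsilon^2$ and $(1+\mathcal N(t))/n$ are $O(n^{-\kappa})$. Thus
$$\|f^{\lambda_n}-f^\dagger\|^2\le Cn^{-\theta},\qquad\theta=\min\{\alpha,\kappa-p\}.$$
Take $\lambda_\delta=\lambda_n$ with $n=\lceil\delta^{-2/(\theta+p)}\rceil$ in (5.2). As $\beta=\theta/(\theta+p)$, the first assertion follows.

By (5.1) we also have $\|A(f^{\lambda_n}-f^\dagger)\|^2\le Cn^{-\alpha}$. If $p<\alpha/2$, the subgradients $-B(f^{\lambda_n}-f^\dagger)/\lambda_n\in\partial J(f^{\lambda_n})$ tend to $0$, while $f^{\lambda_n}\to f^\dagger$. The graph of $\partial J$ is closed, so $0\in\partial J(f^\dagger)$. ∎

*Proof of Corollary 3.3.* Use (5.2) with $\delta^2$ a sufficiently small multiple of $\lambda^{1/(1-\beta_0)}$. For small $\lambda$ this gives
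$$\|f^\lambda-f^\dagger\|^2\ge c\lambda^{\beta_0/(1-\beta_0)}.\tag{5.3}$$
Put $r=p/(1-\beta_0)<1$, so that the right-hand side has order $n^{p-r}$ at $\lambda=\lambda_n$. Apply (3.1) with $\epsilon^2=2\,\mathbb E\|\hat f_n^{\lambda_n}-f^\dagger\|^2$ and $t=Tn^{-b(1-r)}$. For a large constant $T$, the last term of (3.1) is at most half the bound (5.3). Hence $\epsilon^2\ge c\min\{n^{p-r},n^{b(1-r)-r}\}$. ∎

### 5.2. Proof of Theorem 3.4.

We have $\alpha<\kappa<1$ and $\kappa-\alpha=b(1-\kappa)$. Write $\lambda=n^{-p}$ and $L=\lfloor\log_2n\rfloor$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-r})$ for every $r$. Since $K$ is bounded, such failures do not affect (3.3).

**5.2.1. Discrete designs.** The set $\mathcal X$ will be countable. Each $j\in\mathcal X$ has a probability $\nu_j$, a weight $w_j$ and a linear functional $\Lambda_j$, and
$$Af(j)=a_j\Lambda_jf,\qquad a_j=\sqrt{w_j/\nu_j}.$$
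Put
$$q_j=\frac{\#\{i:X_i=j\}}{n\nu_j},\qquad\zeta_j^0=\frac{a_j}n\sum_{i:X_i=j}(Y_i-y(j)).$$
In terms of $h=f-f^\dagger$, the functional (2.1) on $K$ equals, up to a constant,
$$\sum_j\big[\tfrac12\tilde w_j(\Lambda_jh)^2-\zeta_j\Lambda_jh\big]+\tfrac\lambda2\|f^\dagger+h\|^2.\tag{5.4}$$
For the learning estimator, $\tilde w_j=q_jw_j$ and $\zeta_j=\zeta_j^0$. For the hybrid estimator, $\tilde w_j=w_j$ and $\zeta_j=\zeta_j^0+a_j\nu_j(q_j-1)y(j)$. In both cases $\mathbb E\zeta_j^2\le Cw_j/n$. Given the design, the $\zeta_j^0$ are independent $N(0,\sigma^2q_jw_j/n)$ variables.

Call $j$ *frequent* if $n\nu_j\ge L^4$. There are at most $n$ frequent points. By the Chernoff and Gaussian tail bounds, w.o.p. all of them satisfy $|q_j-1|\le L/\sqrt{n\nu_j}$ and
$$\tfrac12\le q_j\le\tfrac32,\qquad|\zeta_j-\zeta_j^0|\le L|y(j)|\sqrt{w_j/n},\qquad|\zeta_j|\le CL\sqrt{w_j/n}.\tag{5.5}$$

Suppose that $j$ is also a point of $\mathcal T$, of mass $m_j$, and put $t_j=w_j/m_j$. Let $u_j$ minimize
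$$\tfrac12\tilde w_ju^2-\zeta_ju+\tfrac\lambda2m_j(f^\dagger(j)+u)^2\quad\text{subject to}\quad1\le f^\dagger(j)+u\le2 .$$
Then $u_j$ is the projection of $(\zeta_j-\lambda m_jf^\dagger(j))/(\tilde w_j+\lambda m_j)$ onto an interval containing $0$. Writing $\mathbb E'$ for the expectation restricted to the event (5.5), we obtain for frequent $j$
$$\mathbb E'\,m_j(u_j)_+^2\le\frac C{nt_j},\qquad\mathbb E'\,m_ju_j^2\le\frac C{nt_j}+\frac{Cm_j\lambda^2}{t_j^2}.\tag{5.6}$$

**5.2.2. The case $p\le\kappa-\alpha$.** A diagonal operator suffices. Take
$$\mathcal T=\mathcal X=\mathbb N,\qquad m_j=j^{-1-b\alpha/p},\qquad\nu_j=cj^{-b},\qquad w_j=\nu_jm_j,\qquad\Lambda_jf=f(j).$$
Then $\|\phi_j\|=1$ and $\mu_j=t_j=\nu_j$. If $\alpha<2p$, let $f^\dagger\equiv2$. If $\alpha=2p$, let $f^\dagger(1)=2$ and $f^\dagger(j)=1$ for $j\ge2$.

The statistical error at $j$ is $u_j$. The points $j>n^{p/b}$ have total mass $O(n^{-\alpha})$, and the others are frequent. Over the latter, the terms $1/(nt_j)$ sum to $O(n^{-1+p(1+b)/b})$, which is $O(n^{-\alpha})$. If $\alpha<2p$, the terms $m_j\lambda^2/t_j^2$ also sum to $O(n^{-\alpha})$. If $\alpha=2p$, then $u_j\ge0$ for $j\ge2$, so this term is needed only for $j=1$. This proves assertion 1.

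For $N\ge2$ let $g=3-f^\dagger$ on $N\le j<2N$ and $g=f^\dagger$ elsewhere. The data $y^\delta=Ag$ satisfy $\|y^\delta-y\|^2\le CN^{-b-b\alpha/p}$, and
$$f_\delta^\lambda(j)=\max\{1,\ g(j)\nu_j/(\nu_j+\lambda)\}.$$
If $\alpha<2p$, or if $\lambda\le\nu_{2N}/3$, the error is at least $1/2$ at each $N\le j<2N$. In the remaining case $\alpha=2p$ and the error at $j=1$ is at least $cN^{-b}$. The squared norm of the error is thus at least $cN^{-b\alpha/p}$ for every $\lambda$. Hence $e(\delta)\ge c\delta^{2\alpha/(\alpha+p)}$, which is assertion 2.

**5.2.3. The construction for $p>\kappa-\alpha$.** We first choose a number $\theta\in(0,\alpha)$ and strictly increasing integers $l_k^+\ge k$.

- If $p<\kappa$, let $\theta=\kappa-p$ and $l_k^+=k$.
- If $p\ge\kappa$, let $\theta=\alpha/2$, and take $l_k^+$ so large that $\omega(\delta)\le2^{-\theta k}$ whenever $\delta^2\le k2^{-\kappa l_k^+}$.

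Next fix $s$ with
$$\alpha/2<s<\min\{\alpha,\kappa/2\},\qquad\text{and}\quad s>\theta\ \text{ if }p>\kappa/2.$$
This is possible because $p>\kappa/2$ implies $\theta<\kappa/2$. Put $l_k^-=\theta k/\alpha$, and for integers $l\ge l_k^-$ let
$$\pi_{kl}=k^{-2}+(1+|l-l_k^+|)^{-2},\qquad N_{kl}=\lceil\pi_{kl}2^{(1-\kappa)l}\rceil,\qquad\tau_{kl}=\tfrac14\,2^{s(l-l_k^+)_+}.$$
A small constant $c_0\le1$, depending only on $\sigma,\theta,s$, will be fixed in (5.12). After that we choose a large $k_0$.

The set $\mathcal T$ is a disjoint union of blocks indexed by $k\ge k_0$. Block $k$ consists of:

- a *center* $o_k$ of mass $M_k=c_02^{-\theta k}=c_02^{-\alpha l_k^-}$, with $f^\dagger(o_k)=2$;
- for each $l\ge l_k^-$, a set of $N_{kl}$ *satellites of level $l$*;
- only if $p\le\kappa/2$, one *guard*.

The satellites and guards also belong to $\mathcal X$. For such a point $j$ in block $k$ we set
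$$\Lambda_jf=f(j)-\tau_jf(o_k).$$
With $\eta_k=2^{\sqrt k-pk}$, the remaining data are as follows.

| Point $j$ | $m_j$ | $w_j$ | $\nu_j$ | $\tau_j$ | $f^\dagger(j)$ |
|---|---|---|---|---|---|
| satellite of level $l$ | $2^{-(1-\kappa+\alpha)l}$ | $2^{-l}$ | $l^{-3}/N_{kl}$ | $\tau_{kl}$ | $5/4$ |
| guard | $16M_k/\eta_k$ | $2^{-\sqrt k}m_j$ | $k^{-2}$ | $-\eta_k$ | $1+\eta_k$ |

Level $l$ occurs in at most $\alpha l/\theta$ blocks. For large $k_0$ we therefore have $\sum_j\nu_j<1$, and also $\eta_k<1$ and $N_{kl}\le2\pi_{kl}2^{(1-\kappa)l}$. The remaining probability goes to one extra point at which $Af=0$.

Since $\sum_k\pi_{kl}\le C$ and $\pi_{k_0l}\ge k_0^{-2}$, there are $\Theta(2^{(1-\kappa)l})$ satellites of level $l$ in all. Their total mass is $O(2^{-\alpha l})$, and they have $t_j=2^{-(\kappa-\alpha)l}$. The guard of block $k$ has
$$m_j=16c_02^{-(\kappa-2p)k-\sqrt k},\qquad W_k:=w_j\eta_k^2=16\cdot2^{-pk}M_k=16c_02^{-\kappa k}.\tag{5.7}$$
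In particular $\mathcal T$ has finite mass.

**Lemma 5.1.** *The operator $A$ is uniformly bounded and injective, and it satisfies (2.3). There is $\gamma>0$ such that $|y(j)|\le C2^{-\gamma l}$ at satellites of level $l$.*

*Proof.* We have $\|\phi_j\|^2=a_j^2(1/m_j+\tau_j^2/M_k)$. For a satellite, since $l_k^-\le l_k^+$ and $2s>\alpha$,
$$a_j^2\le4l^32^{-\kappa l},\qquad\tau_{kl}\le2^{s(l-l_k^-)},\qquad\tau_{kl}^2/M_k\le2^{2sl}/c_0.\tag{5.8}$$
Hence $\|\phi_j\|^2\le Cl^3(2^{-(b-1)(1-\kappa)l}+2^{-(\kappa-2s)l})$. For a guard, $\|\phi_j\|^2=k^2(2^{-\sqrt k}+16\cdot2^{-pk})$. This proves uniform boundedness and the bound on $y$.

If $Af=0$, then $f(j)=\tau_jf(o_k)$ in block $k$. Because $2s>\alpha$, the sum $\sum m_j\tau_j^2$ over the block diverges. So $f(o_k)=0$ for every $k$, and $f=0$.

Write $AA^*=A_0A_0^*+A_1A_1^*$, where $A_0$ is the restriction of $A$ to functions supported on the centers and $A_1$ is its restriction to their orthogonal complement. The squared singular values of $A_1$ are the $t_j$. These are the numbers $2^{-b(1-\kappa)l}$, with multiplicities $\Theta(2^{(1-\kappa)l})$, and possibly the numbers $2^{-\sqrt k}$. The $i$th largest of them has order $i^{-b}$.

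The normalized indicators of the centers have orthogonal images. By (5.7) and (5.8), the squared norm $\sum_jw_j\tau_j^2/M_k$ of the $k$th image decays exponentially in $k$. Weyl's inequalities now give (2.3). ∎

*Proof of assertions 2 and 3.* Let $g=1$ on block $k$ and $g=f^\dagger$ elsewhere, and take $y^\delta=Ag$. At a satellite of this block $\Lambda_j(g-f^\dagger)=\tau_{kl}-1/4$, which vanishes for $l\le l_k^+$. At the guard it equals $-2\eta_k$. Since $2s<\kappa$, we obtain with (5.7)
$$\|y^\delta-y\|^2\le\delta_k^2:=C2^{-\kappa l_k^+}.$$
The Tikhonov functional splits over the blocks. On block $k$ the constant $1$ fits the data exactly and has the least norm allowed by $K$. So $f_\delta^\lambda=1$ there for every $\lambda$, and $e(\delta_k)\ge M_k$.

For $\delta_{k+1}\le\delta<\delta_k$ it follows that $e(\delta)\ge M_{k+1}$. If $p<\kappa$, this is at least $c\delta^{2\theta/\kappa}=c\delta^{2\beta}$. If $p\ge\kappa$ and $k$ is large, it is at least $c\,\omega(\delta)$. ∎

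**5.2.4. The learning rate.** The penalty pulls each center downwards. The next lemma shows that the other points of its block hold it in place.

**Lemma 5.2.** *With overwhelming probability, in every block with $l_k^-\le L$ the minimizer of (5.4) is given by $h(o_k)=0$ and $h(j)=u_j$ for $j\ne o_k$.*

*Proof.* The proposed point is optimal in each coordinate other than $o_k$. The functional is convex and differentiable, and the constraint acts coordinatewise. It therefore suffices to show that the derivative in $h(o_k)$ is nonpositive, that is,
$$\sum_{j\text{ in block }k}\tau_jr_j\ge2\lambda M_k,\qquad r_j:=\tilde w_ju_j-\zeta_j.\tag{5.9}$$
There are $O(L)$ blocks to consider, and all estimates below are uniform over them.

*Step 1: removing the penalty on the satellites.* Let $\Pi_j$ be the projection onto $[-\tilde w_j/4,\,3\tilde w_j/4]$, and put
$$\psi_j(z)=\Pi_jz-z=(-z-\tilde w_j/4)_+-(z-3\tilde w_j/4)_+ .$$
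Both maps are $1$-Lipschitz. For a satellite, optimality of $u_j$ gives
$$\tilde w_ju_j=\Pi_j\big(\zeta_j-\lambda m_j(f^\dagger(j)+u_j)\big),$$
so $r_j\ge\psi_j(\zeta_j)-2\lambda m_j$. By (5.8), summing over the satellites of the block,
$$\sum_{\rm sat}2m_j\tau_j\le\frac{4M_k}{c_0}\sum_{l\ge l_k^-}\pi_{kl}\,2^{-(\alpha-s)(l-l_k^-)}.$$
The last sum tends to $0$ as $k\to\infty$, because $\pi_{kl}\le2$ and $l_k^+-l_k^-\ge(1-\theta/\alpha)k$. For large $k_0$ we conclude that
$$\sum_{\rm sat}\tau_jr_j\ge\sum_{\rm sat}\tau_j\psi_j(\zeta_j)-\lambda M_k.\tag{5.10}$$

*Step 2: the force produced by the noise.* Put
$$P_k=\pi_{kL}\tau_{kL}n^{-\kappa},\qquad c_1=\tfrac18\,\mathbb P\big(N(0,1)\ge9/(4\sigma)\big).$$
We claim that w.o.p.
$$\sum_{\rm sat}\tau_j\psi_j(\zeta_j)\ge c_1P_k.\tag{5.11}$$
Note that $\pi_{kL}\ge k^{-2}\ge cL^{-2}$ and $\tau_{kl}\le\tau_{kL}2^{s(l-L)_+}$. For large $n$, all satellites of level at most $L+\sqrt L$ are frequent. We divide the levels into three ranges.

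For $l<L-\sqrt L$, (5.5) gives $|\zeta_j|\le CL2^{-\sqrt L/2}w_j\le\tilde w_j/4$. These terms vanish.

For $l>L+\sqrt L$, use $\psi_j(\zeta_j)\ge-\tilde w_j/4-\zeta_j$. Each $\tilde w_j$ is $a_j^2$ times the probability or the empirical frequency of $j$. So the $\tilde w_j$ of one level sum to at most $4l^32^{-\kappa l}$, and over this range
$$\sum\tau_j\tilde w_j\le C\tau_{kL}n^{-\kappa}L^32^{-(\kappa-s)\sqrt L}=o(P_k).$$
Let $v(j)=\tau_ja_j$ on these satellites and $v=0$ elsewhere. Since $2s<\kappa$, we have $\|v\|_\infty\le C\tau_{kL}L^{3/2}n^{-\kappa/2}$. The sum $\sum\tau_j\zeta_j$ is the average of $v(X_i)(Y_i-y(X_i))$, plus, for the hybrid estimator, the centered average of $v(X_i)y(X_i)$. The Gaussian tail bound and Hoeffding's inequality show that w.o.p. its modulus is at most $CL\|v\|_\infty/\sqrt n$. This is $o(P_k)$, because $\kappa<1$.

The range $|l-L|\le\sqrt L$ contains at most $n^{1-\kappa+o(1)}$ satellites, each with $w_j=n^{-1+o(1)}$ and $\tau_j\le\tau_{kL}n^{o(1)}$. By (5.5) and Lemma 5.1, replacing $\zeta_j$ by $\zeta_j^0$ changes their contribution by at most $\tau_{kL}n^{-\kappa-\gamma+o(1)}=o(P_k)$.

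Now condition on a design with $\frac12\le q_j\le\frac32$ at these satellites. By symmetry of $\zeta_j^0$,
$$\mathbb E\psi_j(\zeta_j^0)=\mathbb E\big[(\zeta_j^0-\tilde w_j/4)_+-(\zeta_j^0-3\tilde w_j/4)_+\big]\ge\frac{\tilde w_j}2\,\mathbb P(\zeta_j^0\ge3\tilde w_j/4)\ge0 .$$
At level $L$ the standard deviation of $\zeta_j^0$ is at least $\sigma w_j/2$, and $w_j/2\le\tilde w_j\le3w_j/2$. The expectation is then at least $2c_1w_j$. So the conditional mean of $\sum\tau_j\psi_j(\zeta_j^0)$ over this range is at least
$$2c_1\tau_{kL}N_{kL}2^{-L}\ge2c_1P_k .$$
As a function of the standardized Gaussian variables, the sum has Lipschitz constant at most
$$\Big(\sum\tau_j^2\sigma^2q_jw_j/n\Big)^{1/2}\le\tau_{kL}n^{-(1+\kappa)/2+o(1)}.$$
By Gaussian concentration, w.o.p. it differs from its mean by at most $L$ times this constant, which is $o(P_k)$. This proves (5.11).

*Step 3: comparison with the penalty on the center.* The definitions give
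$$\frac{\lambda M_k}{P_k}\le\begin{cases}4c_0k^22^{-\theta k},&p\ge\kappa,\\[2pt] 8c_0(1+|L-k|)^2\,2^{\theta(L-k)-s(L-k)_+},&p<\kappa.\end{cases}$$
Recall that $s>\theta$ when there are no guards. We can therefore fix $c_0$, depending only on $\sigma,\theta,s$, so that
$$c_1P_k\ge6\lambda M_k\qquad\text{if there are no guards or if }k>L.\tag{5.12}$$
Without guards, (5.10)–(5.12) prove (5.9).

*Step 4: the guard.* Let $j$ be the guard of block $k$. It is frequent. If $u_j>-\eta_k$, optimality gives $r_j\le-\lambda m_j$, hence $\tau_jr_j\ge16\lambda M_k$. If $u_j=-\eta_k$, then by (5.5)
$$\tau_jr_j=\tilde w_j\eta_k^2+\eta_k\zeta_j\ge W_k/2-CL\sqrt{W_k/n}.$$
For $k\le L$ we have $W_k\ge16c_0n^{-\kappa}$, so the right-hand side is at least $W_k/4\ge4\lambda M_k$ for large $n$. For every $k$ it is at least $-CL^2/n\ge-c_1P_k/2$.

In either case, (5.9) follows from (5.10) and (5.11) when $k\le L$, and from (5.10)–(5.12) when $k>L$. ∎

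*Proof of assertion 1.* We work on the event where (5.5) and the conclusion of Lemma 5.2 hold, and we use $|h|\le1$.

The centers with $l_k^-\le L$ have no error. The other centers and all satellites of level greater than $L$ have total mass $O(n^{-\alpha})$. By (5.6), the remaining satellites contribute at most
$$C\sum_{l\le L}\Big(\frac{2^{(1-\alpha)l}}n+n^{-2p}\,2^{(2p-\alpha)l}\,2^{-2(p-\kappa+\alpha)l}\Big)\le Cn^{-\alpha}.$$
Here we used $\alpha<1$, $2p\ge\alpha$ and $p>\kappa-\alpha$.

It remains to treat the guards, for which $t_j=2^{-\sqrt k}$. Those with $k\le L^3$ are frequent. For $k\le L$ we have $h(j)=u_j$, and (5.6) and (5.7) bound the contribution by
$$C\sum_{k\le L}\Big(\frac{2^{\sqrt k}}n+n^{-2p}\,2^{(2p-\alpha)k}\,2^{\sqrt k-(\kappa-\alpha)k}\Big)\le Cn^{-\alpha}.$$
For $k>L$ the center may have moved. Given $h(o_k)$, the value $h(j)$ solves the scalar problem for $u_j$ with $\zeta_j$ replaced by $\zeta_j-\tilde w_j\eta_kh(o_k)$. Hence $-\eta_k\le h(j)\le u_j+\eta_k$. By (5.7),
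$$\sum_{k>L}m_j\eta_k^2\le n^{-\kappa+o(1)},$$
so only $\sum_{k>L}m_j(u_j)_+^2$ is left.

If $p<\kappa/2$, the guards with $k\le L/(\kappa-2p)$ contribute at most $n^{-1+o(1)}$ by (5.6), and the others have total mass $O(1/n)$.

If $p=\kappa/2$, then $w_j=m_j^2/(16c_0)$ and $p<1/2$. For $k\le L^3$, (5.5) gives $|\zeta_j|\le CLm_j/\sqrt n<\lambda m_j$, so $u_j\le0$. The guards with $k>L^3$ have total mass $O(1/n)$.

All contributions are $O(n^{-\alpha})$, and Theorem 3.4 is proved. ∎

### 5.3. Proof of Theorem 3.5.

The example uses the fact, exploited in finite dimensions in [14, 18], that observing a positive linear combination of the unknowns makes nonnegative least squares self-regularizing. We add coordinates that the unpenalized fit to random data leaves at zero w.o.p., but that a worst-case perturbation can activate.

*The operator.* Write $f\in\ell^2$ as $f=(f_\circ,(u_j)_{j\ge0},(x_k)_{k\ge1})$, so that $f^\dagger=(1,0,0)$. Let $j\mapsto k(j)$ take every positive integer value infinitely often. Choose $1\ge\delta_1>\delta_2>\cdots\to0$ with $\omega\le16^{-k-2}$ on $(0,\delta_k]$. Put
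$$v_0=u_0,\qquad v_j=j^{-2}\big(u_j+\delta_{k(j)}x_{k(j)}\big)\quad(j\ge1),\qquad V=\sum_{j\ge0}v_j .$$
On $\mathcal X=\{\circ,*\}\cup\{1,2,\dots\}$ let $\nu_\circ=\nu_*=1/3$ and $\nu_j=ce^{-\sqrt j}$, and define
$$Af(\circ)=f_\circ+\sum_k2^{-k}x_k,\qquad Af(*)=V,\qquad Af(j)=v_j .$$
This operator is uniformly bounded. If $Af=0$, then for each $k$ we have $u_j=-\delta_kx_k$ for infinitely many $j$. Hence $x=0$, and then $f=0$.

*Deterministic noise.* Let $g$ have coordinates $g_\circ=1-4^{-k}$ and $x_k=2^{-k}$, all others being zero. Then $g\in K$,
$$\|Ag-y\|\le\delta_k,\qquad\|g\|^2\le1-\tfrac34\,4^{-k}.$$
For $y^\delta=Ag$ and every $\lambda$, minimality gives $\|f_\delta^\lambda\|\le\|g\|$. Thus $\|f_\delta^\lambda-f^\dagger\|\ge1-\|g\|\ge\frac38\,4^{-k}$, and $e(\delta_k)\ge16^{-k-1}$. For $\delta_{k+1}\le\delta\le\delta_k$ we get $e(\delta)\ge16^{-k-2}\ge\omega(\delta)$.

*The unpenalized estimator.* For $j\in\mathcal X$ put $z_j=n^{-1}\sum_{i:X_i=j}Y_i$. Let $\tilde\nu_j=\nu_j$ for the hybrid estimator and $\tilde\nu_j=q_j\nu_j$ for the learning estimator. The data term of (2.1) is
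$$D(f)=\sum_{j\in\mathcal X}\big[\tfrac12\tilde\nu_jAf(j)^2-z_jAf(j)\big].$$
With the convention $0/0=0$, define $\bar f\in K$ by
$$\bar x=0,\qquad\bar f_\circ=(z_\circ)_+/\tilde\nu_\circ,\qquad\bar v_j=(z_j-\xi)_+/\tilde\nu_j\quad(j\ge1),$$
where $\xi\ge0$ and $\bar v_0\ge0$ satisfy $\xi\bar v_0=0$ and $\tilde\nu_*\bar V=z_*+\xi$. Such numbers exist because
$$F(\xi)=z_*+\xi-\tilde\nu_*\sum_{j\ge1}(z_j-\xi)_+/\tilde\nu_j$$
is continuous and increases to infinity. If $F(0)<0$, take its root and $\bar v_0=0$. Otherwise take $\xi=0$ and $\bar v_0=F(0)/\tilde\nu_*$. Only finitely many $\bar v_j$ are nonzero.

Expanding $D$ around $\bar f$ gives, for $f\in K$,
$$D(f)-D(\bar f)\ge\xi v_0+\sum_{j\ge1}(\xi-z_j)_+v_j+\tfrac12\sum_{j\in\mathcal X}\tilde\nu_j\big(Af(j)-A\bar f(j)\big)^2 .$$
So $\bar f$ minimizes $D$ on $K$. If $\xi>0$ and $\tilde\nu_\circ>0$, it is the only minimizer. Indeed, any minimizer then has $v_0=0$ and $v_j=0$ at every unsampled $j$. This forces $x=0$, and the quadratic term determines the other coordinates.

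For every $\lambda$ we have $\|\hat f_n^\lambda\|\le\|\bar f\|$, and weak limit points of $\hat f_n^\lambda$ as $\lambda\to0$ minimize $D$ on $K$. Hence $\hat f_n^\lambda\to\bar f$ in norm whenever the minimizer is unique.

*Moment bounds.* Let $Z^2=z_*^2+\sum_{j\ge1}z_j^2$. Given the design, the variables $\sqrt n\,z_j$ in this sum are centered Gaussian, with variances adding up to at most $\sigma^2$. So all moments of $\sqrt nZ$ are bounded in $n$.

If $\bar V>0$, then either $\xi=0$ or $\xi<z_j$ for some $j\ge1$. Hence $\tilde\nu_*\bar V\le2Z$. Together with the definition of $\bar f$, this gives the crude bound
$$\|\bar f\|\le Cn\,(1+j_{\max}^2)\max_i|Y_i|,$$
where $j_{\max}$ is the largest sampled integer, or $0$ if there is none. Thus $\mathbb E\|\bar f\|^4$ grows at most polynomially in $n$.

*The size of $\xi$.* Let $\mathcal E$ be the event that $\frac12\le q_j\le\frac32$ at all frequent points. It holds w.o.p., and on it $\bar V\le12Z$.

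Let $1\le m\le(\log n)^2/4$. For large $n$ the points $m/2<i\le m$ are frequent. Given a design in $\mathcal E$, with probability at least $1-e^{-cm}$ one of them has $z_i\ge\sqrt{\nu_i/n}$. For this point,
$$\xi\ge z_i-\tilde\nu_i\bar V\ge\sqrt{\nu_i/n}-18\nu_iZ\ge\tfrac12\sqrt{\nu_m/n},$$
unless $\sqrt nZ>1/(36\sqrt{\nu_i})\ge c\,e^{\sqrt{m/8}}$. The moment bounds on $Z$ therefore give, for every $r>0$,
$$\mathbb P\big(\mathcal E,\ \xi<\tfrac12\sqrt{\nu_m/n}\big)\le C_re^{-r\sqrt m}.\tag{5.13}$$
Taking the largest admissible $m$ shows that $\xi>0$ w.o.p.

*The error.* For $j\ge1$, $\bar v_j>0$ requires $z_j>\xi$. For $16\le j\le4(\log n)^2$, apply (5.13) with $m=\lfloor j/16\rfloor$, and Chebyshev's inequality with $\mathbb Ez_j^2=\sigma^2\nu_j/n$. A larger $j$ is sampled with probability at most $n\nu_j\le Ce^{-\sqrt j/2}$. Hence for all $j$
$$\mathbb P(\mathcal E,\ \bar v_j>0)\le Ce^{-\sqrt j/2}.$$
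Since $\bar u_j\le\max\{1,j^2\}\bar V$, the Cauchy–Schwarz inequality yields
$$\mathbb E\big(\mathbf 1_{\mathcal E}\|\bar u\|^2\big)\le C\,(\mathbb EZ^4)^{1/2}\sum_{j\ge0}(1+j^4)e^{-\sqrt j/4}\le\frac Cn .$$
Also $\mathbb E(\mathbf 1_{\mathcal E}(\bar f_\circ-1)^2)\le36\,\mathbb E(z_\circ-\tilde\nu_\circ)^2\le C/n$.

Outside $\mathcal E\cap\{\xi>0\}$ we use $\|\hat f_n^\lambda-f^\dagger\|\le1+\|\bar f\|$. By the fourth moment bound, this event contributes $O(1/n)$ uniformly in $\lambda$. On $\mathcal E\cap\{\xi>0\}$ we apply dominated convergence. Altogether,
$$\limsup_{\lambda\to0}\mathbb E\|\hat f_n^\lambda-f^\dagger\|^2\le\frac Cn$$
for both estimators and all large $n$. This provides the numbers $\bar\lambda_n$. ∎

## REFERENCES

[1] O. Al-Ghattas, *Risk reversal for least squares estimators under nested convex constraints*, preprint, arXiv:2601.16041, 2026.

[2] N. Bissantz, T. Hohage, A. Munk, and F. Ruymgaart, *Convergence rates of general regularization methods for statistical inverse problems and applications*, SIAM J. Numer. Anal., 45 (2007).

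[3] G. Blanchard and N. Mücke, *Optimal rates for regularization of statistical inverse learning problems*, Found. Comput. Math., 18 (2018).

[4] T. A. Bubba, M. Burger, T. Helin, and L. Ratti, *Convex regularization in statistical inverse learning problems*, Inverse Probl. Imaging, 17 (2023).

[5] M. Burger, T. Helin, and H. Kekkonen, *Large noise in variational regularization*, Trans. Math. Appl., 2 (2018).

[6] A. Caponnetto and E. De Vito, *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math., 7 (2007).

[7] S. Chatterjee, *A new perspective on least squares under convex constraint*, Ann. Statist., 42 (2014).

[8] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[9] J. Flemming, *A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations*, J. Inverse Ill-Posed Probl., 26 (2018).

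[10] D. Gerth, A. Hofinger, and R. Ramlau, *On the lifting of deterministic convergence rates for inverse problems with stochastic noise*, Inverse Probl. Imaging, 11 (2017).

[11] S. Guastavino and F. Benvenuto, *Convergence rates of spectral regularization methods: A comparison between ill-posed inverse problems and statistical kernel learning*, SIAM J. Numer. Anal., 58 (2020), pp. 3504–3529.

[12] T. Hohage and F. Weidling, *Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods*, SIAM J. Numer. Anal., 55 (2017).

[13] B. A. Mair and F. H. Ruymgaart, *Statistical inverse estimation in Hilbert scales*, SIAM J. Appl. Math., 56 (1996).

[14] N. Meinshausen, *Sign-constrained least squares estimation for high-dimensional regression*, Electron. J. Stat., 7 (2013).

[15] A. Neubauer, *Tikhonov-regularization of ill-posed linear operator equations on closed convex sets*, J. Approx. Theory, 53 (1988).

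[16] A. Rastogi, T. A. Bubba, T. Helin, and L. Ratti, *Statistical inverse learning and $\ell^1$-regularization*, preprint, arXiv:2607.07468, 2026.

[17] A. Rudi, G. D. Canas, and L. Rosasco, *On the sample complexity of subspace learning*, in Advances in Neural Information Processing Systems 26, 2013.

[18] M. Slawski and M. Hein, *Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization*, Electron. J. Stat., 7 (2013).
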